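# On the Sterile Insect Technique with variable residual fertility: how far feedback moves the threshold, and at what cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Sterile Insect Technique (SIT) model of Aronna and Dumont, elimination is impossible when the residual fertility of the released males exceeds $1/N$, where $N$ is the basic offspring number. We let the residual fertility be drawn independently for each batch, with mean $\bar\epsilon$ and least possible value $\epsilon_*$, and assume that it is unknown when the batch is released. For open-loop releases, the threshold for almost sure elimination remains $\bar\epsilon N=1$. For closed-loop releases, based on exact periodic measurements of the wild population, it moves to $\epsilon_*N=1$, whatever the mean. No strategy goes beyond this second threshold.

We then determine the price of approaching it. For a fixed distribution with $\epsilon_*>0$ that takes the value $\epsilon_*$ with probability strictly between $0$ and $1$, the least expected number of males to release is $\exp\big((C+o(1))/(1-\epsilon_*N)\big)$ as $N\uparrow1/\epsilon_*$, with an explicit constant $C>0$.

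## 1 Introduction

SIT reduces a pest or vector population by flooding it with irradiated males. Irradiation is not always fully effective, and a fraction $\epsilon$ of these males may stay fertile [4]. Aronna and Dumont [3] added this residual fertility to the sex-structured model of [7]. They designed open-loop and closed-loop controls for $\epsilon<1/N$, and showed that no release is large enough when $\epsilon>1/N$. They concluded that the same restriction should apply to almost all SIT models.

Related thresholds have since been obtained with an aquatic stage and weather-dependent parameters [9], with re-mating [10], with accidental releases of females [11], and with fitness costs for the fertile irradiated males [8]. Feedback laws and the minimization of releases are studied in [1, 2, 12]. To our knowledge, all these works give every batch the same fertility.

Residual fertility, however, is the outcome of a production process. In La Réunion it averages about $0.6\%$ and is usually below $1\%$, while about $3\%$ was measured in Mauritius (see [9]). We therefore keep the model of [3] and change one assumption: each batch has its own random fertility, which is not known before the release. One might expect the threshold to apply to the mean $\bar\epsilon$. We prove that this holds for open-loop control and fails for closed-loop control. A bad batch cannot be recalled, but it can be diluted by a larger one, whereas a good batch can be left in place for a long time. This moves the threshold to the least possible fertility $\epsilon_*$.

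Our main result gives the cost of this improvement. Suppose that $\epsilon_*>0$ and $p=\mathbb P(\epsilon=\epsilon_*)\in(0,1)$. Let $\mathcal C^*$ be the least expected number of released males among all strategies that eliminate the population almost surely. When the fecundity increases so that $N\uparrow 1/\epsilon_*$,

$$
(1-\epsilon_*N)\ln\mathcal C^*\longrightarrow\frac{\mu_S}{\mu_F}\int_0^\infty\ln\left(1+\frac{\mathbb E\big[1-e^{-s\mu_F\tau(\epsilon/\epsilon_*-1)}\big]}{p}\right)\frac{ds}{s(1+s)^2}.
$$

Here $\tau$ is the release period, and $\mu_S,\mu_F$ are the death rates of released males and of females.

Two classical ideas are used. Our feedback is a version of Robbins' rule of staying with a winner and switching on a loser [13], as used for bandits with infinitely many arms [6]. Our cost estimates use reflected random walks and exponential martingales of Cramér–Lundberg type [5]. The difficulty specific to SIT is that old batches stay in the field and mix with new ones. It is handled by the pathwise inequality (10).

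Section 2 presents the model and treats open-loop releases. Section 3 constructs the feedback. Section 4 gives a non-asymptotic lower bound on the ratio of released to wild males, and Section 5 proves the limit above. Section 6 returns to the two species considered in [3], and Section 7 lists what remains open.

## 2 The impulsive SIT model with variable residual fertility

At time $n\tau$, $n\ge0$, a batch of $Q_n\ge0$ males is released, of which a fraction $\epsilon_n$ is fertile. Its survivors number $S_n(t)=Q_ne^{-\mu_S(t-n\tau)}\mathbf 1_{t\ge n\tau}$, and we set $M_S=\sum_nS_n$. The wild males $M$ and females $F$ start from positive values and satisfy

$$
\begin{cases}
M'=r\rho\,uF\,e^{-\beta(M+F)}-\mu_MM,\\
F'=(1-r)\rho\,uF\,e^{-\beta(M+F)}-\mu_FF,
\end{cases}
\qquad
u=\frac{M+\gamma\sum_n\epsilon_nS_n}{M+\gamma M_S}.
\tag{1}
$$

| Parameter | Meaning |
|---|---|
| $r\in(0,1)$ | proportion of males at birth |
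| $\rho>0$ | fecundity |
| $\beta>0$ | strength of competition |
| $\gamma\in(0,1]$ | competitiveness of released males |
| $\mu_M,\mu_F,\mu_S>0$ | death rates, with $\mu_S\ge\mu_M$ |

The basic offspring numbers are $N=(1-r)\rho/\mu_F$, denoted $\mathcal N_F$ in [3], and $N_M=r\rho/\mu_M$. We assume $N>1$.

The $\epsilon_n$ are independent copies of a random variable $\epsilon\in[0,1]$. We denote its mean by $\bar\epsilon$ and the minimum of its support by $\epsilon_*$. When $\epsilon$ is constant, (1) is the impulsive model of [3]. We put $\eta_n=N\epsilon_n-1$ and $\eta=N\epsilon-1$, and write $x^\pm=\max(\pm x,0)$.

A *strategy* chooses each $Q_n$ as a measurable function of $\epsilon_0,\dots,\epsilon_{n-1}$. It is *open-loop* if the $Q_n$ are deterministic. It is a *feedback* if $Q_n$ depends only on the measurements $(M,F)(j\tau)$, $j\le n$. Its cost is $\mathcal C=\sum_nQ_n$. *Elimination* is the event $(M,F)(t)\to(0,0)$.

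Let $W=M+F$. Since $W'\le\rho/(e\beta)-\min(\mu_M,\mu_F)W$, the population is bounded by a constant $\overline W$ that does not depend on the strategy. We also have

$$
(\ln F)'=\mu_F\big(Nue^{-\beta W}-1\big),\qquad(\ln M)'\ge-\mu_M,\qquad\epsilon_*\le u\le1.
\tag{2}
$$

Integrating the first relation shows that

$$
\text{elimination implies}\quad\limsup_{t\to\infty}\frac1t\int_0^tu\le\frac1N.
\tag{3}
$$

In particular, elimination is impossible if $\epsilon_*N>1$.

### 2.1 Open-loop releases

Let the $Q_n$ be deterministic. If they all vanish, then $u\equiv1$ and elimination fails. Otherwise, after the first release, put $X=\sum_n\epsilon_nS_n/M_S$, and let $\overline X$ be the upper limit of the time averages of $X$.

We have $\mathbb EX(t)=\bar\epsilon$ and $X\le u\le 1$, so Fatou's lemma gives $\mathbb E\overline X\ge\bar\epsilon$. By (3), $\overline X\le1/N$ on the event of elimination. Hence the probability $P$ of elimination satisfies $\bar\epsilon\le P/N+1-P$.

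Suppose now that $\bar\epsilon N>1$ and $\mu_S>\mu_M$. There are two cases.

- If $\sum_nQ_ne^{n\mu_S\tau}=\infty$, then $S_n(t)/M_S(t)\to0$ for each $n$, so $\overline X$ is a tail random variable. By Kolmogorov's zero-one law, $\overline X\ge\bar\epsilon$ almost surely. Thus $P=0$.
- Otherwise $M_S(t)=O(e^{-\mu_St})$, while $M(t)\ge M(0)e^{-\mu_Mt}$. Thus $u\to1$, and again $P=0$.

Conversely, let $\bar\epsilon N<1$ and $Q_n\equiv Q$. With $q=e^{-\mu_S\tau}$, the value of $X$ on the $n$-th period is $(1-q)\sum_{j\le n}q^{n-j}\epsilon_j+O(q^n)$. The strong law of large numbers gives $\overline X=\bar\epsilon$ almost surely. Since $u\le X+\overline W/(\gamma qQ)$, relation (2) yields $F\to0$ when $Q$ is large, and then $M\to0$. We have proved the following.

**Theorem 1 (Open-loop threshold).** *If $\bar\epsilon N<1$, sufficiently large constant releases eliminate the population almost surely. If $\bar\epsilon N>1$, every open-loop strategy eliminates it with probability at most $(1-\bar\epsilon)/(1-N^{-1})<1$, and with probability zero if $\mu_S>\mu_M$.*

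## 3 Closed-loop control

We measure the wild population by $V=\max\big(F,M/(2N_M)\big)$, which is bounded by a constant $\overline V$. When $M\ge2N_MF$, we have $M'\le-\mu_MM/2$. Therefore, almost everywhere,

$$
(\ln V)'\le\max\big(\mu_F(Nu-1),-\mu_M/2\big)\le b:=\mu_FN.
\tag{4}
$$

### 3.1 Release cycles

Fix $d$ and $\zeta$ with $0<4\zeta\le d\le\min\big(1,\mu_M/(2\mu_F)\big)$. Call batch $n$ *good* if $\eta_n\le-d$, and assume that this has probability $p>0$. Given integers $J,L\ge1$, set

$$
\lambda=\frac{2N}{\zeta},\qquad K=\frac{4NN_M}{\gamma\zeta}\,e^{b\tau+\mu_S(L+1)\tau},
$$

$$
Y=\mu_F(d-\zeta)L\tau,\qquad v_0=\frac{\zeta e^{-bJ\tau}}{N\beta(1+2N_M)}.
$$

A *trial* at a release date $t$ is the release that makes

$$
M_S(t)=\max\big(\lambda M_S(t^-),\,KV(t)\big).
$$

The trial is *passed* if $F(t+\tau)\le e^{-3\mu_F\zeta\tau}F(t)$.

A *cycle* consists of trials at consecutive release dates, until one is passed or $J$ have been made. The period of the last trial is followed by $L$ periods without release, and then the next cycle begins. This rule uses only the measurements and the sizes of the earlier releases, so it is a feedback.

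Consider a trial at $t=n\tau$, and a time $t'\ge t$ before the next release. Earlier batches make up at most a fraction $1/\lambda$ of $M_S$, and $t'-t\le(L+1)\tau$. Hence

$$
|Nu(t')-1-\eta_n|\le N\left(\frac1\lambda+\frac{M(t')}{\gamma M_S(t')}\right)\le\frac\zeta2\left(1+e^{-b\tau}\frac{V(t')}{V(t)}\right).
\tag{5}
$$

The right-hand side is at most $\zeta$ as long as $V(t')\le e^{b\tau}V(t)$. By (4), this holds during the first period. We draw four consequences.

- During that period, $\ln V$ increases by at most $\mu_F\tau(\eta_n^++\zeta)$.
- If $\eta_n\le-\zeta$, then $V$ is nonincreasing as long as $V(t')\le e^{b\tau}V(t)$. By continuity, it is nonincreasing until the next release.
- A good batch passes its trial, by (2). Moreover $(\ln V)'\le-\mu_F(d-\zeta)$ until the end of the cycle.
- If $V\le v_0$ at the start of the cycle, then $N\beta W\le\zeta$ during all its trials, so $(\ln F)'\ge\mu_F(\eta_n-2\zeta)$. A batch that passes then satisfies $\eta_n\le-\zeta$.

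A cycle starts at a stopping time. The values $\eta_{(1)},\eta_{(2)},\dots$ attached to the release dates from that time on, whether used or not, are therefore independent copies of $\eta$, independent of the past. Let $I$ be the rank of the first good one, and put

$$
H=\mu_F\tau\sum_{j<I}\eta_{(j)}^+,\qquad\mathcal A=\{\eta_{(j)}\ge0\text{ for all }j<I\}.
$$

Suppose that the cycle starts with $V\le v_0$ and that $I\le J$. Then some trial of rank at most $I$ is passed, and $V$ is nonincreasing from that trial to the end of the cycle. On $\mathcal A$, the rank of the passed trial is exactly $I$.

We also need the cost. We allow $L$, and hence $K$, to be chosen at the start of each cycle, subject to

$$
\lambda^Je^{-\mu_SL\tau}\le\tfrac12.
\tag{6}
$$

Let $V_i$ and $K_i$ be the values of $V$ and $K$ at the start of cycle $i\ge0$. Let $\hat S_i$ be the maximum of $M_S$ during that cycle, with $\hat S_{-1}=0$. The definition of a trial, together with (4) and (6), gives

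$$
\hat S_i\le\tfrac12\hat S_{i-1}+(\lambda e^{b\tau})^JK_iV_i.
\tag{7}
$$

Cycle $i$ uses at most $J\hat S_i$ males. We collect these facts.

**Proposition 1.** *The decrease $D=\ln(V_i/V_{i+1})$ over a cycle satisfies:*

*(a) $D\ge-b(J+L)\tau$ in all cases;*

*(b) $D\ge Y$ if $I=1$;*

*(c) $D\ge Y\mathbf 1_{\mathcal A}-H-\mu_F\tau\zeta J$ if $V_i\le v_0$ and $I\le J$.*

*If (6) holds in every cycle, then*

$$
\mathcal C\le2J(\lambda e^{b\tau})^J\sum_iK_iV_i.
\tag{8}
$$

### 3.2 Elimination beyond the open-loop threshold

Assume only that $\epsilon_*N<1$. Choose an admissible $d<1-\epsilon_*N$, so that $p>0$, and take $\zeta=d/4$. We use the same $J$ and $L$ in all cycles.

On $\{I\le J\}$ we have $H+\mu_F\tau\zeta J\le bJ\tau$. So, when $V_i\le v_0$, Proposition 1 gives

$$
D\ge\underline D:=Y\mathbf 1_{I=1}-bJ\tau-bL\tau\mathbf 1_{I>J},
$$

$$
\mathbb E\underline D=L\tau\big(p\mu_F(d-\zeta)-b(1-p)^J\big)-bJ\tau.
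$$

Choose $J$ so that the coefficient of $L$ is positive. Then choose $L$ so that $\mathbb E\underline D>0$ and (6) holds. Since $\underline D$ is bounded, there is $\sigma\in(0,1]$ with $\varrho:=\mathbb Ee^{-\sigma\underline D}<1$.

Let $f(V)=\min(1,V/v_0)^\sigma$. If $V_i\le v_0$, the conditional expectation of $f(V_{i+1})$ is at most $\varrho f(V_i)$. If $V_i>v_0$, then $f(V_i)=1$ is the maximum of $f$. Thus $f(V_i)$ is a supermartingale.

Choose an integer $m\ge1$ with $e^{-mY}\overline V\le v_0/2$. With conditional probability $p^m$, each of the next $m$ cycles begins with a good batch, and then $V_{i+m}\le v_0/2$ by (b). Combining the two cases, we obtain

$$
\mathbb Ef(V_{i+m})\le\max\big(\varrho,\,1-p^m(1-2^{-\sigma})\big)\,\mathbb Ef(V_i).
$$

Since $V\le\max(v_0,\overline V)f(V)$, the sequence $\mathbb EV_i$ decays geometrically. In particular $\sum_iV_i<\infty$ almost surely. The cycles have bounded length, so (4) carries both the decay in mean and the almost sure convergence over to continuous time. Finally, (7) bounds the releases and (8) bounds their expected sum. This proves the next theorem.

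**Theorem 2 (Closed-loop threshold).** *Let $\epsilon_*N<1$, with no condition on $\bar\epsilon$. There is a feedback such that, for every positive initial state:*

- *elimination occurs almost surely, and $\mathbb E[M(t)+F(t)]$ decays exponentially;*
- *the $Q_n$ are bounded by a deterministic constant, and $\mathbb E\,\mathcal C<\infty$.*

*If $\epsilon_*N>1$, every strategy fails almost surely.*

**Remark 1.** The feedback does not screen out bad batches. Since $Q_n$ is independent of $\epsilon_n$, we have $\mathbb E\sum_n\epsilon_nQ_n=\bar\epsilon\,\mathbb E\,\mathcal C$. Theorem 2 applies, for instance, when $99\%$ of the batches are fully fertile and the others are fully sterile.

## 4 A lower bound on the overflooding ratio

We now consider an arbitrary strategy. A bad batch acts for at least one period, while a good batch acts only until the wild males outnumber it. To turn this into an inequality, set

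$$
k_n=\frac{\gamma M_S(n\tau)}{M(n\tau)},\qquad w_n=\frac{Q_n}{M_S(n\tau)}\in[0,1],
$$

with $w_n=0$ if $Q_n=0$. Both are determined by $\epsilon_0,\dots,\epsilon_{n-1}$. Suppose that, for some $c\in(0,1]$ and $0<\nu<\mu_S$,

$$
M(t')\ge c\,M(t)\,e^{-\nu(t'-t)}\qquad\text{for all }t'\ge t\ge0.
\tag{9}
$$

Put $T(k)=\ln(1+k/c)/(\mu_S-\nu)$. Fix $N'\in(1,N)$, and let $\xi_n=N'\epsilon_n-1$ and $\xi=N'\epsilon-1$.

The shares of the matings obtained by the wild males and by batch $j$ are $\pi=M/(M+\gamma M_S)$ and $\pi_j=\gamma S_j/(M+\gamma M_S)$. They sum to one, so

$$
1-N'u=-(N'-1)\pi-\sum_j\pi_j\xi_j.
$$

On $[j\tau,(j+1)\tau)$ we have $\pi_j=w_j(1-\pi)$. Since $\xi_j^+\le N'-1$, it follows that $(N'-1)\pi+\pi_j\xi_j^+\ge w_j\xi_j^+$. On that period, therefore,

$$
1-N'u\le-w_j\xi_j^++\sum_i\pi_i\xi_i^-.
$$

For $t\ge j\tau$, let $\tilde S(t)=M_S(j\tau)e^{-\mu_S(t-j\tau)}$. Then $S_j=w_j\tilde S$ and $M_S\ge\tilde S$. By (9), $\gamma\tilde S/M\le(k_j/c)e^{-(\mu_S-\nu)(t-j\tau)}$. Whatever is released later, we get

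$$
\int_{j\tau}^\infty\pi_j\le w_j\int_{j\tau}^\infty\frac{\gamma\tilde S}{M+\gamma\tilde S}\le w_jT(k_j).
$$

The same computation, with $1-w_m$ in place of $w_m$, gives $\int_{m\tau}^\infty\sum_{i<m}\pi_i\le T(k_m)$. Hence, for all integers $0\le m\le n$,

$$
\int_{m\tau}^{n\tau}(1-N'u)\le(1-N'\epsilon_*)^+\,T(k_m)+\sum_{j=m}^{n-1}w_j\big(T(k_j)\,\xi_j^--\tau\,\xi_j^+\big).
\tag{10}
$$

For a first application, let $\mu_S>\mu_M$. By (2), condition (9) holds with $c=1$ and $\nu=\mu_M$. Take $k>0$ with $T(k)\,\mathbb E\eta^-<\tau\,\mathbb E\eta^+$, and take $N'$ so close to $N$ that the same inequality holds for $\xi$.

The variables $w_j(T(k)\xi_j^--\tau\xi_j^+)$ are bounded and have nonpositive conditional means. By the strong law for martingales, the upper limit of their averages is almost surely nonpositive. On the event $\{\limsup k_j<k\}$, inequality (10) then gives $\liminf t^{-1}\int_0^tu\ge1/N'>1/N$. By (3), this excludes elimination. Letting $k$ run through the rationals, we obtain the following bound.

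**Proposition 2.** *Let $\mu_S>\mu_M$ and $\epsilon_*N<1$. For every strategy, almost surely on the event of elimination,*

$$
\limsup_{n\to\infty}\frac{\gamma M_S(n\tau)}{M(n\tau)}\ge\exp\left((\mu_S-\mu_M)\,\tau\,\frac{\mathbb E(N\epsilon-1)^+}{\mathbb E(1-N\epsilon)^+}\right)-1.
$$

## 5 The cost of elimination near the threshold

In this section the law of $\epsilon$ is fixed and nonconstant, with $\epsilon_*>0$. The case $\mu_S=\mu_M$ is allowed. The only parameter that varies is $\rho$, in such a way that

$$
\delta:=1-\epsilon_*N\downarrow0.
$$

The initial state stays in a fixed compact subset of $(0,\infty)^2$; it may be the wild equilibrium. All constants, including $\overline W$ and $\overline V$, are independent of $\delta$ and of the strategy, and $\delta$ is taken small enough.

Let $\mathcal C^*$ be the infimum of $\mathbb E\,\mathcal C$ over the strategies that eliminate almost surely. Put $p=\mathbb P(\epsilon=\epsilon_*)$ and $\ell=\mu_F\tau(\epsilon/\epsilon_*-1)$, and define

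$$
y(s)=\frac1s\ln\left(1+\frac{\mathbb E[1-e^{-s\ell}]}{p}\right),\qquad\Phi=\int_0^\infty\frac{y(s)}{(1+s)^2}\,ds.
\tag{11}
$$

If $p=0$, we set $y\equiv+\infty$. If $p>0$, the function $s\mapsto sy(s)$ is bounded, strictly concave, and zero at the origin. So $y$ is continuous and decreases strictly from $y_*:=\mathbb E\ell/p$ to $0$.

### 5.1 A lower bound for all strategies

**Step 1: the wild males decline slowly.** The ratio $\chi=M/F$ satisfies

$$
(\ln\chi)'=\frac{r\rho\,ue^{-\beta W}}{\chi}-\mu_M+\mu_F\big(1-Nue^{-\beta W}\big).
$$

Since $u\ge\epsilon_*$ and $W\le\overline W$, the right-hand side is positive for small $\chi$. So $\chi$ is bounded below by a positive constant.

Next, $1-Nue^{-\beta W}\le\delta+\beta W$. When $\chi\ge\max(1,2N_M)$, we thus have

$$
M'\le-\mu_MM/2,\qquad(\ln\chi)'\le-\mu_M/2+\mu_F(\delta+2\beta M).
$$

In that region, $\ln\chi+4\beta\mu_FM/\mu_M$ is nonincreasing. As $M\le\overline W$, the ratio $\chi$ is also bounded above. Hence $M$, $F$ and $W$ are comparable up to constant factors.

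Fix $\nu\in(0,\mu_S)$. There is $f_\nu>0$ such that $(\ln F)'\ge-\mu_F(\delta+\beta W)\ge-\nu$ whenever $F\le f_\nu$. So $F(t')\ge\min(F(t),f_\nu)e^{-\nu(t'-t)}$ for $t'\ge t$. Since $F$ is bounded and comparable to $M$, condition (9) holds with a constant $c=c(\nu)$.

**Step 2: comparison with a reflected walk.** Take $N'=Ne^{-\delta^2}$, so that $\delta':=1-N'\epsilon_*\sim\delta$. Define

$$
a'=\frac{\mu_F\delta'}{\mu_S-\nu},\qquad B_n=a'\ln(1+k_n/c),\qquad\Delta_n=B_n\mathbf 1_{\xi_n<0}-\mu_F\tau\xi_n^+,
$$

$$
R_0=0,\qquad R_{n+1}=(R_n+w_n\Delta_n)^+.
$$

We have $\xi_j^-\le\delta'\mathbf 1_{\xi_j<0}$ and $\sum_{j=m}^{n-1}w_j\Delta_j\le R_n$. Thus (10) gives

$$
\mu_F\int_{m\tau}^{n\tau}(1-N'u)\le B_m+R_n.
\tag{12}
$$

Fix $\Theta\ge1$ and let $A=\mu_S\Theta/\mu_F$. Consider a strategy that eliminates almost surely and satisfies $\mathbb E\,\mathcal C\le e^{A/\delta}$. Let $\vartheta$ be the first $n$ with $M_S(n\tau)>2e^{A/\delta}$. Since $M_S\le\mathcal C$, Markov's inequality gives $\mathbb P(\vartheta=\infty)\ge1/2$.

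Choose $c_1>0$ such that $F\le c_1\delta^2$ implies $\beta W\le\delta^2$, and hence $-(\ln F)'\le\mu_F(1-N'u)$. Suppose that $n<\vartheta$ and $F(n\tau)\le c_1\delta^2$. Let $m\le n$ be the least integer such that $F\le c_1\delta^2$ on $[m\tau,n\tau]$.

Since $F(0)>c_1\delta^2$, we have $m\ge1$, and therefore $F(m\tau)\ge c_1\delta^2e^{-\mu_F\tau}$. It follows that $k_m=O(\delta^{-2}e^{A/\delta})$, so $B_m=O(1)$. Now (12) yields

$$
F(n\tau)\ge c_2\delta^2e^{-R_n}\qquad(n<\vartheta).
\tag{13}
$$

With $c_2\le c_1$, this also holds when $F(n\tau)>c_1\delta^2$. Since $k_n=c(e^{B_n/a'}-1)$, we deduce

$$
M_S(n\tau)\ge c_3\delta^2e^{-R_n}\big(e^{B_n/a'}-1\big)\qquad(n<\vartheta).
\tag{14}
$$

**Step 3: a potential for the walk.** Let $y_\delta$ be defined as $y$ in (11), with $\mu_F\tau\xi^+$ in place of $\ell$ and $\mathbb P(\xi<0)>0$ in place of $p$. It is continuous and decreasing, and $y_\delta\to y$ pointwise. Write $\mathbb E_n$ for the expectation given $\epsilon_0,\dots,\epsilon_{n-1}$. For $s>0$,

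$$
\mathbb E_ne^{s\Delta_n}=\mathbb P(\xi<0)(e^{sB_n}-1)+\mathbb Ee^{-s\mu_F\tau\xi^+}\le1\qquad\text{if }B_n\le y_\delta(s).
\tag{15}
$$

For $x\ge0$, let $g(x)$ be the length of the interval $\{s\in(0,\Theta]:\min(y_\delta(s),\Theta)>x\}$. The function $g$ is nonincreasing. If $g(x)>0$, then $x<\Theta$ and $x\le y_\delta(g(x))$. Define $G$ on $[0,\infty)$ parametrically by

$$
R=\frac1{a'}\int_0^x\frac1{1+g},\qquad G(R)=\frac1{a'}\int_0^x\frac g{1+g}.
$$

Then $G(R)+R=x/a'$. The function $G$ is nondecreasing, concave and $\Theta$-Lipschitz, and $g(x)$ is a supergradient of $G$ at $R$. Writing $g/(1+g)=\int_0^g(1+s)^{-2}ds$ and using Fubini's theorem, we find

$$
a'G(\infty)=\int_0^\Theta\frac{\min(y_\delta(s),\Theta)}{(1+s)^2}\,ds.
\tag{16}
$$

Let $h=e^G$. We claim that, when $a'\le1/\Theta$,

$$
\mathbb E_nh(R_{n+1})-h(R_n)\le c_4\,e^{-R_n}\big(e^{B_n/a'}-1\big).
\tag{17}
$$

Let $x$ be the parameter of $R_n$, and write $g=g(x)$. If $g=0$, then $h(R_n)$ is the maximum of $h$, and (17) is clear. So assume $g>0$. Put $\bar\ell=\mu_F\tau/\epsilon_*$, so that $\Delta_n\ge-\bar\ell$. We always have $h(R_{n+1})-h(R_n)\le h(R_n)(e^{\Theta B_n}-1)$. There are three cases.

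- If $R_n\ge\bar\ell$ and $B_n\le x$, there is no reflection. Concavity, Jensen's inequality and (15) give
$$
\mathbb E_nh(R_{n+1})\le h(R_n)\,\mathbb E_ne^{gw_n\Delta_n}\le h(R_n)\big(\mathbb E_ne^{g\Delta_n}\big)^{w_n}\le h(R_n).
$$
- If $R_n<\bar\ell$, then $h(R_n)e^{R_n}\le e^{(1+\Theta)\bar\ell}$ and $e^{\Theta B_n}\le e^{B_n/a'}$.
- If $B_n>x$, then $x/a'+\Theta B_n\le B_n/a'+\Theta x$. Since $x<\Theta$,
$$
h(R_n)e^{R_n}(e^{\Theta B_n}-1)=e^{x/a'+\Theta B_n}(1-e^{-\Theta B_n})\le e^{\Theta^2}\big(e^{B_n/a'}-1\big).
$$

This proves (17).

**Step 4: summation.** By (14) and (17), the expected increase of $h(R_n)$ at a step $n<\vartheta$ is at most a constant times $\delta^{-2}M_S(n\tau)$. As $\sum_nM_S(n\tau)=\mathcal C/(1-e^{-\mu_S\tau})$, we get

$$
\mathbb E\,h(R_{\min(n,\vartheta)})\le1+c_5\delta^{-2}\,\mathbb E\,\mathcal C.
$$

On $\{\vartheta=\infty\}$, elimination and (13) force $R_n\to\infty$. Fatou's lemma then gives $\frac12e^{G(\infty)}\le1+c_5\delta^{-2}\,\mathbb E\,\mathcal C$. With (16), we obtain

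$$
\liminf_{\delta\to0}\delta\ln\mathcal C^*\ge\frac{\mu_S-\nu}{\mu_F}\int_0^\Theta\frac{\min(y(s),\Theta)}{(1+s)^2}\,ds.
$$

The strategies excluded in Step 2 do not affect this bound, because its right-hand side is smaller than $A$. Letting $\nu\to0$ and $\Theta\to\infty$ gives

$$
\liminf_{\delta\to0}\delta\ln\mathcal C^*\ge\frac{\mu_S}{\mu_F}\Phi.
\tag{18}
$$

### 5.2 A feedback that attains the bound

Assume $p>0$. We use the cycles of Section 3.1 with

$$
d=\delta,\qquad\zeta=\delta^2,\qquad J=\lceil\delta^{-1/2}\rceil,
$$

and let $L$ increase as the wild population decreases.

The good batches are now exactly those of fertility $\epsilon_*$. Since $\mu_F\tau\eta^+\le\ell$, we have $H\le\overline H:=\sum_{j<I}\ell_{(j)}$, where $\ell_{(j)}$ is the value of $\ell$ for the batch of rank $j$. The law of $\overline H$ does not depend on $\delta$ and has an exponential moment. Summing over the values of $I$ gives

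$$
\mathbb Ee^{-s\overline H}=\frac{p}{p+\mathbb E[1-e^{-s\ell}]}=e^{-sy(s)},\qquad\mathbb E\overline H=y_*.
\tag{19}
$$

Moreover $\mathbb P(\mathcal A\cap\{I\le J\})\to1$, because $J\to\infty$ and $\mathbb P(\epsilon_*<\epsilon<1/N)\to0$.

**Step 1: choice of $L$.** Fix $\theta\in(0,1)$, and $\Theta\ge1$ with $pe^{\theta\Theta}\ge2$. Let $s(x)$ be the inverse of $y$, extended by $s(0)=\infty$ and by $s(x)=0$ for $x\ge y_*$. By Fubini's theorem, $\Phi=\int_0^{y_*}s(x)/(1+s(x))\,dx$.

We redefine $g$, $G$ and $h$ for this subsection. Let $g(x)=\min(\max(s(x),\theta),\Theta)$, which is uniformly continuous, and let $a=\mu_F\delta/\mu_S$.

Call $Z_i=\ln(\overline V/V_i)\ge0$ the *depth* at the start of cycle $i$. The condition $V_i\le v_0$ reads $Z_i\ge z_0$, where $0<z_0=O(\delta^{-1/2})$. Set $x(Z)=0$ for $Z\le z_0$. For $Z\ge z_0$, define $x(Z)$ by

$$
Z=z_0+\frac1a\int_0^{x(Z)}\frac1{1+g}.
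$$

Put $G(Z)=\int_0^Zg(x(z))\,dz$, and define $z_1$ by $x(z_1)=y_*$. Using $g(x)\le s(x)+\theta$ for the last inequality, we have

$$
0\le\frac{dx}{dZ}\le a(1+\Theta),\qquad\frac{x(Z)}a\le G(Z)+Z,\qquad G(z_1)\le\Theta z_0+\frac{\Phi+\theta y_*}a.
\tag{20}
$$

In cycle $i$, we take the least $L$ such that

$$
Y\ge\hat Y_i:=\min(x(Z_i),y_*)+\theta.
$$

Then $L$ is of order $1/\delta$, while $J\ln\lambda=o(1/\delta)$, so (6) holds. Also $\ln K_i=\hat Y_i/a+O(\ln(1/\delta))$. From (8) and (20),

$$
\mathcal C\le e^{\theta/a+o(1/\delta)}\sum_i\varphi(Z_i),\qquad\varphi(Z)=e^{G(\min(Z,z_1))-(Z-z_1)^+}.
\tag{21}
$$

**Step 2: two drift estimates.** Put

$$
\sigma=\delta^{2/3},\qquad z_2=z_1+\frac{\ln2}\sigma,\qquad z_3=z_2+y_*+1,\qquad h(Z)=e^{G(\min(Z,z_3))}.
$$

With expectations conditional on the past at the start of cycle $i$, we claim that

$$
\mathbb E\,h(Z_{i+1})\ge(1+\theta^2/2)\,h(Z_i)\qquad\text{if }Z_i\le z_2,
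\tag{22}
$$

$$
\mathbb E\,e^{-\sigma(Z_{i+1}-Z_i)}\le1-\sigma\theta/2\qquad\text{if }Z_i\ge z_1.
\tag{23}
$$

To prove (22), write $g=g(x(Z_i))$ and fix $H_0>0$. By (20) and uniform continuity, $h(Z_i+v)/h(Z_i)=e^{gv+o(1)}$, uniformly for $Z_i\le z_2$ and $v\in[-H_0-1,\,y_*+1]$. Recall also that $h$ is nondecreasing.

If $g=\Theta$, Proposition 1(b) gives $\mathbb E\,h(Z_{i+1})/h(Z_i)\ge pe^{\Theta\theta}-o(1)\ge2-o(1)$.

If $g<\Theta$, then $Z_i>z_0$ and $y(g)\le\min(x(Z_i),y_*)=\hat Y_i-\theta$. Proposition 1(c) and (19) give

$$
\begin{aligned}
\frac{\mathbb E\,h(Z_{i+1})}{h(Z_i)}&\ge\mathbb E\big[e^{g(\hat Y_i-\overline H)}\mathbf 1_{\overline H\le H_0}\big]-o(1)\\
&\ge e^{\theta^2}-e^{\Theta(y_*+1)}\,\mathbb P(\overline H>H_0)-o(1).
\end{aligned}
$$

Choosing $H_0$ large proves (22).

For (23), Proposition 1(a) and (c) bound the left-hand side by

$$
\mathbb E\exp\Big(\sigma\big(\overline H+\mu_F\tau\zeta J-(y_*+\theta)\mathbf 1_{\mathcal A}\big)\Big)+(1-p)^Je^{\sigma b(J+L)\tau}.
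$$

The first term is $1-\sigma\theta+o(\sigma)$, by (19) and the exponential moment of $\overline H$. The second is $o(\sigma)$, since $J\ge\delta^{-1/2}$ and $\sigma(J+L)=O(\delta^{-1/3})$.

**Step 3: summation.** We divide the cycles into alternating phases. A phase of the first kind lasts until the depth is at least $z_2$. The following phase, of the second kind, lasts until the depth falls below $z_1$.

In a phase of the first kind, we sum (22) and use $\varphi\le h\le h(z_3)$. The expected sum of the $\varphi(Z_i)$ is at most $2h(z_3)/\theta^2$. Since $h\ge1$, the same estimate shows that the phase ends almost surely.

In a phase of the second kind, $e^{-\sigma(Z_i-z_1)}$ is a supermartingale by (23). It starts at or below $1/2$, and it exceeds $1$ if the phase ends. So the phase lasts forever with conditional probability at least $1/2$. During this phase, $\varphi(Z_i)\le h(z_3)e^{-\sigma(Z_i-z_1)}$. By (23), the expected sum of the $\varphi(Z_i)$ is at most $h(z_3)/(\sigma\theta)$.

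The expected number of phases of each kind is thus at most $2$, and

$$
\mathbb E\sum_i\varphi(Z_i)\le2h(z_3)\left(\frac2{\theta^2}+\frac1{\sigma\theta}\right)=e^{G(z_1)+o(1/\delta)}.
$$

In particular $\varphi(Z_i)\to0$, so $Z_i\to\infty$ almost surely. For fixed $\delta$ the cycles have bounded length, and elimination follows from (4). By (20) and (21),

$$
\limsup_{\delta\to0}\delta\ln\mathbb E\,\mathcal C\le\frac{\mu_S}{\mu_F}(\Phi+\theta+\theta y_*).
$$

Letting $\theta\to0$ and recalling (18), we reach the main result.

**Theorem 3 (Least expected cost).** *Fix a nonconstant law of $\epsilon$ with $\epsilon_*>0$, and all parameters except $\rho$. Let the initial state stay in a compact subset of $(0,\infty)^2$. Then, with $\Phi$ given by (11),*

$$
\lim_{N\uparrow1/\epsilon_*}(1-\epsilon_*N)\ln\mathcal C^*=\frac{\mu_S}{\mu_F}\,\Phi.
$$

*If $\mathbb P(\epsilon=\epsilon_*)>0$, the limit is positive and finite, and it is unchanged when the infimum defining $\mathcal C^*$ is restricted to feedbacks. If $\mathbb P(\epsilon=\epsilon_*)=0$, the limit is $+\infty$.*

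**Remark 2.** The lower bound covers strategies that learn the exact fertility of each batch one period after its release. When $p>0$, this information does not improve the exponent obtained from counts of the wild population. The exponent does not depend on $\gamma$, $\beta$ or $\mu_M$.

**Remark 3.** The exponential cost is due to the variability between batches. If $\epsilon\equiv\epsilon_*$, take $Q_n=Qe^{-n\mu_F\delta\tau/2}$, with $Q$ a large multiple of $1/\delta$. By (4) and continuity, $Nu-1\le-\delta/2$ at all times, so elimination costs $O(\delta^{-2})$.

## 6 Applications

We use the parameter values of [3]. The distributions below are illustrations and are not fitted to data.

### 6.1 *Aedes albopictus*

Here $N\approx49.95$, $\mu_M=1/13$ and $\mu_S=1/8.5$. With a constant residual fertility of $5\%$, the equilibrium found in [3] has at least $1{,}620$ females, whatever the release rate. Suppose instead that the batches have fertility $1\%$ or $9\%$ with equal probability, so that the mean is still $5\%$. By Theorem 1, every open-loop strategy fails almost surely. Since $\epsilon_*N\approx0.5$, the feedback of Theorem 2 succeeds almost surely.

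Now let a proportion $\alpha<1$ of the batches escape irradiation completely, the others being fully sterile. Theorem 2 applies for every such $\alpha$. With weekly releases, however, the bound of Proposition 2 is about $\exp\big(13.95\,\alpha/(1-\alpha)\big)-1$. The ratio $\gamma M_S/M$ must then repeatedly exceed $10^3$ if $\alpha=1/3$, and $10^6$ if $\alpha=1/2$.

### 6.2 *Bactrocera dorsalis*

Here $N\approx232$. A constant residual fertility of $1\%$ leaves at least $856$ females per hectare at equilibrium [3]. If the batches have fertility $0$ or $2\%$ with equal probability, the mean is the same, but Theorem 2 gives almost sure elimination at finite expected cost.

## 7 Conclusion

With a constant residual fertility, open-loop and closed-loop controls face the same threshold. When the fertility varies independently between batches, the thresholds separate: they are $\bar\epsilon N=1$ and $\epsilon_*N=1$, respectively. For $\epsilon_*>0$, Theorem 3 shows that approaching the second one costs at least exponentially many males in $1/(1-\epsilon_*N)$. It gives the exact exponent when $\epsilon_*$ is an atom of the distribution.

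We have not treated the two equality cases, nor the exact growth of the cost when $\epsilon_*$ is not an atom. Our feedback uses exact measurements and may require very large batches. Measurement noise, a prescribed production capacity, and the delay caused by an aquatic stage remain to be studied.
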